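\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cA}{\mathcal{A}}

\title{A Counting Proof of Optimality for Multi-Agent\\ Discrete Search with Limited Visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of agents looking for a hidden object must often divide its effort among locations that only some of the agents can see. Ding and Casta\~n\'on gave an algorithm for this problem when the object is stationary, searches have unit cost, there are no false alarms, and the detection probability depends on the location alone. They proved it optimal by network flow duality. In this paper, we prove their theorem with one counting inequality and an induction on the number of searches. The proof is self-contained and uses no dual prices, flow decomposition or matroid exchange property. We also recover their running time, the total budget times the number of accessible agent--location pairs, provided that locations left without an agent are discarded together. This bookkeeping step does not change the schedule.
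\end{abstract}

\section{Introduction}

Sensors used in surveillance, rescue and fault diagnosis have limited range and limited operating time. Deciding where each of them should look is a problem of search theory \cite{stone}. In the classical discrete model, an object lies in one of finitely many locations, and a search may miss the object but never reports one that is absent. The aim is to maximize the probability of detection within a budget.

Song and Teneketzis \cite{song} solved a version with several agents, all of which see every location. Ding and Casta\~n\'on \cite{ding} allowed each agent its own set of locations. Their algorithm repeatedly tries to add the most valuable next search, reassigning agents along an augmenting path if necessary. When an attempt fails, it eliminates all agents and locations encountered in that attempt. Their main theorem states that the resulting schedule is optimal. To prove it, they pass to a minimum cost flow problem, construct prices from the order of elimination, and check dual feasibility and five complementary slackness conditions.

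The theorem is also within reach of older greedy theory. Closest is the work of Federgruen and Groenevelt, who showed that marginal allocation, implemented with augmenting paths, optimizes concave objectives in networks with several sinks \cite{fgflow}, and who treated general polymatroids in \cite{fggreedy}. One can also split the problem into unit searches and apply the matroid greedy theorem \cite{gale,edmonds71} to a transversal matroid \cite{ef}. In that form it is a vertex-weighted matching problem, for which Dobrian et al.\ \cite{dobrian} give a direct proof, valid in general graphs, using symmetric differences of matchings.

In this paper, we give a proof that needs neither prices nor an exchange between two solutions. We observe that no schedule can search the eliminated locations more often than the algorithm already does. A schedule with one more search must therefore exceed the algorithm's count at some location that is not eliminated. Its last search there is worth no more than the search that the algorithm adds next, and optimality follows by induction.

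The ingredients are classical. Discarding a failed search goes back to the Hungarian trees of matching theory \cite{edmonds65}, our inequality is the count behind Hall's condition \cite{hall}, and the induction follows the usual pattern for greedy algorithms. Optimality at every intermediate size, which the induction also gives, is familiar from matroids \cite{gale}. Our contribution is to run the induction directly on the eliminated set, which makes the rest of that theory unnecessary. The proofs of our theorems invoke no outside result.

Section \ref{sec:formulation} states the problem, and Section \ref{sec:graph} describes the graph on which the algorithm works. Section \ref{sec:algorithm} presents the algorithm and the theorems, and compares the argument with the matroid proof. Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Formulation of the search problem}
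\label{sec:formulation}

We use the model and notation of \cite{ding}. There are $M$ agents and $K$ locations, and agent $m$ may search location $k$ when $(m,k)\in\cA$. Every agent and every location occurs in some pair of $\cA$. Agent $m$ has a budget of $N_m$ searches, a positive integer, and $N=\sum_m N_m$.

The object is at location $k$ with prior probability $p_{k0}$. If it is there, each search of $k$ detects it independently with probability $\alpha_k\in[0,1]$. The $j$-th search of $k$ is thus the first to detect it with probability $p_{kj}=p_{k0}\alpha_k(1-\alpha_k)^{j-1}$. The optimality proof uses only that
\begin{equation}
p_{k1}\ge p_{k2}\ge p_{k3}\ge\cdots\quad\text{for every }k.
\label{eq:mono}
\end{equation}

A \emph{schedule} $\bx$ specifies a nonnegative integer number $x_{mk}$ of searches of location $k$ by agent $m$, with $x_{mk}=0$ outside $\cA$, such that every remaining budget
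\[
R_m=N_m-\sum_k x_{mk}
\]
is nonnegative. Location $k$ receives $u_k(\bx)=\sum_m x_{mk}$ searches, and the \emph{size} of $\bx$ is $\sum_k u_k(\bx)$. A schedule is \emph{complete} if it has size $N$, that is, if every $R_m$ is zero. The problem is to find a complete schedule that maximizes the detection probability
\[
F(\bx)=\sum_{k=1}^K p_{k0}\bigl(1-(1-\alpha_k)^{u_k(\bx)}\bigr)
=\sum_{k=1}^K\sum_{j=1}^{u_k(\bx)}p_{kj}.
\]

\section{An augmenting path interpretation}
\label{sec:graph}

Represent agent $m$ by a \emph{source} $s_m$ and location $k$ by a \emph{sink} $t_k$. A schedule $\bx$ defines a directed graph $G(\bx)$ with the arcs
\begin{align*}
t_k\to s_m &\quad\text{whenever }(m,k)\in\cA,\\
s_m\to t_k &\quad\text{whenever }x_{mk}>0.
\end{align*}
Along an arc of the first kind, a location requests a search from an agent. Along an arc of the second kind, an agent withdraws a search from a location.

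An \emph{augmenting path} is a simple directed path from a sink $t_k$ to a source $s_m$ with $R_m>0$. To \emph{augment}, add one to the entry of $\bx$ for each arc of the first kind on the path, and subtract one for each arc of the second kind. The entries stay nonnegative, and the changes cancel at each interior node. Hence $u_k$ rises by one, $R_m$ falls by one, and all other totals are unchanged. The result is a schedule with one more search and with value
\begin{equation}
F(\bx)+p_{k,u_k(\bx)+1}.
\label{eq:gain}
\end{equation}

\section{Analysis of the algorithm for sparse multi-agent search}
\label{sec:algorithm}

The algorithm of \cite{ding} maintains a schedule $\bx$ and a set $E$ of \emph{eliminated} nodes. We call the other nodes \emph{live}.

\vspace{8pt}
\noindent\underline{Algorithm}
\vspace{4pt}

\noindent\textbf{Initialization:} Set $\bx=\boldsymbol{0}$ and $E=\emptyset$.

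\noindent\textbf{Iteration:} While some sink is live:
\begin{itemize}
\item[a)] Choose a live sink $t_k$ with the largest $p_{k,u_k(\bx)+1}$.
\item[b)] Run a breadth-first search from $t_k$ through the live nodes of $G(\bx)$, stopping if it reaches a source with $R_m>0$.
\item[c)] \emph{Success:} If it reaches one, augment along the path found.
\item[d)] \emph{Failure:} Otherwise, add all visited nodes, including $t_k$, to $E$.
\end{itemize}
\noindent\textbf{Output:} $\bx$.
\vspace{8pt}

In \cite{ding}, step a) uses a binary heap, steps b)--d) form the subroutine \texttt{Assign-Extra-Demand}, and $E$ is the union of the isolated groups found so far.

One implementation detail affects the running time. By \emph{cleanup} we mean that, after each failure, we also eliminate every sink that has no live neighbor, and rebuild the heap on the remaining sinks. Such a sink cannot be reached by a later search from another sink. If chosen in step a), it would fail at once and eliminate only itself. Cleanup therefore just performs these trivial failures together. With ties broken in a fixed order, it changes no augmentation.

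Both theorems rest on the following invariant, which holds with or without cleanup.

\begin{lemma}\label{lem:closed}
Initially and after every iteration, no arc of $G(\bx)$ leaves $E$, and $R_m=0$ for every source $s_m\in E$.
\end{lemma}

\begin{theorem}\label{thm:time}
The algorithm terminates with a complete schedule, with or without cleanup. With cleanup, it takes $O(N|\cA|)$ time, counting arithmetic operations and comparisons at unit cost.
\end{theorem}

The bound holds because there are at most $2N$ iterations, each taking linear time. As in \cite{ding}, the count requires every failure to eliminate a source. This is true if the instruction in \cite{ding} to shrink the graph is read as including cleanup. If instead the sinks leave the heap one at a time, the bound is $O(N|\cA|+K\log K)$, and the second term cannot always be dropped. A remark in the appendix proves both statements.

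\begin{theorem}\label{thm:opt}
With or without cleanup, and however ties are broken, the schedule held after $n$ successes maximizes $F$ among all schedules of size $n$, for $0\le n\le N$. In particular, the output is an optimal complete schedule.
\end{theorem}

The case $n=N$ is Theorem IV.2 of \cite{ding}. The shortest other proof we know is the matroid one. After splitting agents and locations into unit copies, it needs four facts:
\begin{enumerate}
\item the assignable sets of searches form a matroid;
\item a search with no augmenting path cannot be added by any reassignment;
\item deleting the nodes of a failed attempt destroys no later augmenting path;
\item the greedy algorithm is optimal on a matroid.
\end{enumerate}
Lemma \ref{lem:closed} is the observation behind the third fact, and our induction corresponds to the fourth. The splitting and the first two facts are replaced by the single line \eqref{eq:count} below. The reason for the saving is that the matroid proof must produce a location where a search \emph{can be added}. Since step a) maximizes over all live locations, it is enough to produce one that is \emph{live}, and counting does that.

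\section{Conclusion}
\label{sec:conclusion}

We proved the optimality of the Ding--Casta\~n\'on algorithm by counting the searches that a schedule can spend on eliminated locations. The proof applies to any marginal rewards that satisfy \eqref{eq:mono}. It needs the value of a schedule to depend only on the totals $u_k$, so it does not cover agent-dependent detection probabilities, for which \cite{ding} gives a separate approximation result.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:closed}:}

Initially $E$ is empty. A failed search visits only sources with $R_m=0$, and every arc from a visited node ends at a node that is visited or already eliminated. So a failure preserves both properties. Cleanup does too, since it adds only sinks whose arcs all end in $E$. A success changes $x_{mk}$ only for live sources $s_m$, so it changes neither the remaining budget nor the outgoing arcs of an eliminated source. The outgoing arcs of a sink never change. \hfill$\blacksquare$

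\vspace{10pt}
\noindent{\bf Proof of Theorem \ref{thm:time}:}

A success uses a unit of budget and a failure eliminates a sink, so the algorithm stops. At that point every sink is in $E$. Every source receives an arc from some sink, so by Lemma \ref{lem:closed} every source is in $E$ and has $R_m=0$. The schedule is therefore complete, and there were exactly $N$ successes.

With cleanup, the sink chosen in step a) always has a live neighbor. Each failure then eliminates a source, so there are at most $M\le N$ failures. An iteration, including the cleanup and the rebuilding of the heap, takes $O(M+K+|\cA|)=O(|\cA|)$ time; the one new key needed after a success is $p_{k,j+1}=(1-\alpha_k)p_{kj}$. The total is $O(N|\cA|)$. \hfill$\blacksquare$

\vspace{10pt}
\noindent{\bf Proof of Theorem \ref{thm:opt}:}

We use induction on $n$. There is only one schedule of size $0$. Assume the claim for some $n<N$. Let $\bx$ and $E$ be the schedule and the eliminated set just before success $n+1$, and let $t_k$ be the sink chosen for that success. Failures do not change the schedule, so $\bx$ is optimal among schedules of size $n$.

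Let $\bz$ be any schedule of size $n+1$. By Lemma \ref{lem:closed}, only eliminated agents can access eliminated locations, and under $\bx$ these agents spend their entire budgets on eliminated locations. These two facts give, respectively, the two inequalities
\begin{equation}
\sum_{t_\ell\in E}u_\ell(\bz)\;\le\;\sum_{s_m\in E}N_m\;\le\;\sum_{t_\ell\in E}u_\ell(\bx).
\label{eq:count}
\end{equation}
Since $\bz$ has more searches than $\bx$, some live sink $t_\ell$ has $u_\ell(\bz)\ge u_\ell(\bx)+1$. Removing one search of location $\ell$ from $\bz$ leaves a schedule of size $n$, whose value $F(\bz)-p_{\ell,u_\ell(\bz)}$ is at most $F(\bx)$. Therefore
\[
F(\bz)-F(\bx)\;\le\; p_{\ell,u_\ell(\bz)}\;\le\; p_{\ell,u_\ell(\bx)+1}\;\le\; p_{k,u_k(\bx)+1},
\]
where the second inequality is \eqref{eq:mono} and the third is the choice in step a). By \eqref{eq:gain}, the schedule after success $n+1$ has value at least $F(\bz)$. \hfill$\blacksquare$

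\vspace{10pt}
\noindent{\bf Remark on the running time without cleanup:}

This remark is not used in the proofs above. Suppose cleanup is omitted, and reset search marks only at visited nodes. Successful searches cost $O(N|\cA|)$ in total. Failed searches cost $O(|\cA|)$ in total, because each scans only the pairs at nodes that it then eliminates. At most $N+K$ entries ever enter the heap. Since $K\le|\cA|$, the running time is $O(N|\cA|+K\log K)$.

To see that the last term is needed, take two agents with unit budgets. Let the first access locations $1,\dots,K-1$ and the second only location $K$. Let every $\alpha_k$ be $1/2$, and let the priors be distinct, with $p_{K0}$ the smallest. Before the second success, the heap outputs all of $p_{11},\dots,p_{K-1,1}$ in sorted order. This takes at least $\log_2((K-1)!)=\Omega(K\log K)$ comparisons in the worst case, whereas $N|\cA|=2K$.

\end{document}
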